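# Which Instances of Agnostic Reinforcement Learning are Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic reinforcement learning (RL), a learner interacts with an unknown MDP $M$ and competes with the best policy in a class $\Pi$. The known characterizations take the worst case over $M$, and their algorithms enumerate $\Pi$. We characterize each individual pair $(M,\Pi)$. Our benchmark $n^\star$ counts the episodes needed by an experimenter who already has a model of $M$ and only has to verify that a policy is near-optimal. We show that $n^\star$ is polynomially equivalent to an explicit quantity, the *sunflower number* of the pair. We then give one algorithm that learns every pair in time polynomial in $n^\star$, with no prior knowledge of $M$. It accesses $\Pi$ only through an approximate planner for small known MDPs, and such a planner is also necessary. Finally, without computational limits, about $(n^\star)^2$ episodes suffice, and the exponent 2 is optimal.

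## 1 Introduction

In supervised learning, the VC dimension says which problems are statistically tractable. Empirical risk minimization solves all of them, and minimizing the empirical risk is the only computational obstacle to proper learning.

Jia et al. (2023) began a corresponding theory for agnostic RL. They showed that the *spanning capacity* of $\Pi$ governs learning with a generative model but does not suffice online. They also gave an online algorithm, POPLER, for classes that satisfy an additional *sunflower* property. Li et al. (2026) determined the worst-case online cost at a given capacity, up to a polynomial, and showed that a learnable class need not be a small sunflower.

These results take the worst case over the dynamics, and in that sense even linear threshold policies are intractable. Any account of why policy search succeeds on a particular problem must therefore involve the MDP. Jia et al. asked for an instance-dependent complexity measure, and for algorithms that avoid enumerating $\Pi$. The natural candidate measure, coverability, fails even with a simulator (Krishnamurthy et al., 2025). This leaves the following question.

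> *For which pairs $(M,\Pi)$ is agnostic online RL tractable, and can one efficient algorithm solve all of them?*

We answer it relative to the cost $n^\star$ of *verifying* a solution. Our contributions are as follows.

- We introduce the **sunflower number** of $(M,\Pi)$. It counts the checkpoint states and core policies needed to cover each policy's trajectories, up to the point where that policy can no longer be the best (Section 3).
- We prove that the sunflower number and $n^\star$ are polynomially equivalent for every pair (Section 4). Thus importance sampling, combined with splicing trajectories at repeated states, accounts for every instance that can be verified with polynomially many episodes.
- We give an algorithm that learns in time polynomial in $n^\star$, given an approximate planner for small explicit MDPs. Conversely, any proper learner with this guarantee yields such a planner (Section 5).
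- We show that learning costs at most the square of verifying, and that the square is unavoidable (Section 6).

All comparisons allow a constant-factor change in $\varepsilon$, and factors polynomial in the horizon, $1/\varepsilon$ and $\log|\Pi|$. Comparisons of a learner with $n^\star$ assume that mean rewards are normalized to lie in $[0,1/2]$.

## 2 Setup and Motivation

### 2.1 RL Preliminaries

**MDPs and policies.** Fix an observation space $\mathcal X$, a finite action set $\mathcal A$, and a finite class $\Pi\subseteq\mathcal A^{\mathcal X}$ with $|\Pi|\ge2$. An MDP $M$ has finite layers $\mathcal S_1,\dots,\mathcal S_H$ with union $\mathcal S$, a transition kernel $P$, and rewards $r_h\sim R(s_h,a_h)$ in $[0,1]$. We take $\mathcal S_1=\{s_1\}$. A random start is handled by prepending a state at which all policies agree.

Each state carries an *observation* in $\mathcal X$ and a *tag* in $\mathbb R$, which together identify it within its layer. The learner sees both. Policies in $\Pi$ see only the observation, and we write $\pi(s)$ for the action taken at $s$. The tag stands for anything that is visible to the learner but ignored by the class. In the setting of Jia et al. (2023), the observation alone identifies the state.

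Let $V^\pi$ be the expected total reward of $\pi$, and let $d^\pi(s)$ be its probability of visiting $s$. Let $\pi^\star\in\Pi$ attain $V^\star=\max_{\pi\in\Pi}V^\pi$. For $\varepsilon\in(0,1]$, a policy is *$\varepsilon$-optimal* if its value is at least $V^\star-\varepsilon$.

A learner interacts through complete episodes. It is *$(\varepsilon,\delta)$-PAC* if, on every MDP, it stops and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It is *proper* if it returns a member of $\Pi$.

**Coverability.** Following Xie et al. (2023), put
$$C^{\mathsf{cov}}=\max_h\sum_{s\in\mathcal S_h}\max_{\pi\in\Pi}d^\pi(s),\qquad C^{\mathsf{all}}=\max_h\sum_{s\in\mathcal S_h}d^{\max}(s),$$
where $d^{\max}(s)$ is the largest probability with which any behavior reaches $s$. In a Block MDP, $C^{\mathsf{all}}$ is at most the number of latent states. In the hard online instances of Jia et al., it is at most 2.

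### 2.2 Instance-Dependent PAC RL

An algorithm tailored to $M$ could output $\pi^\star$ without any data. To obtain a meaningful benchmark, we require it to remain correct when its model is wrong. A *retagging* of $M$ changes its tags arbitrarily while keeping distinct states distinct.

**Definition 1 (Certificate).** An *$\varepsilon$-certificate* of size $n\ge1$ for $(M,\Pi)$ is an algorithm that runs $n$ episodes and then either returns a member of $\Pi$ or abstains. It must have two properties.

- *Soundness.* On every MDP of horizon $H$, the probability that it returns a policy that is not $\varepsilon$-optimal is at most $1/10$.
- *Completeness.* On every retagging of $M$, it abstains with probability at most $1/10$.

The certificate has a *fixed design* if its episodes are run independently by behavior policies chosen in advance. Each of these may randomize and may use the observations, actions and rewards of its own episode.

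Let $n^{\mathsf{fix}}_\varepsilon$ be the least size of a certificate with a fixed design. Let $n^{\mathsf{ad}}_\varepsilon$ be the least size of an arbitrary, adaptive certificate. Our benchmark is
$$n^\star_\varepsilon(M,\Pi)=\min\{\,n^{\mathsf{fix}}_\varepsilon,\ C^{\mathsf{all}}\,n^{\mathsf{ad}}_\varepsilon\,\}.$$

Competing with $n^\star$ means competing with the best experiment that can be designed from the true dynamics and rewards. When $C^{\mathsf{all}}$ is polynomial, it also means competing with *every* proper PAC algorithm. Indeed, suppose that a proper $(\varepsilon,1/10)$-PAC algorithm stops within $n$ episodes with probability $9/10$ on every retagging of $M$. Truncating it gives a certificate of size $n$.

**Two necessary conventions.** First, soundness must include MDPs in which one observation occurs with several tags. Otherwise, certificates can be exponentially cheaper than any learner (Appendix D.2).

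Second, call $M$ *interior* if all of its mean rewards are at most $1/2$. Halving the rewards makes any MDP interior. Some such slack is needed to compare learning with verifying. A policy that earns reward 1 at every step is easy to verify, but finding it in a binary tree can take $2^{\Omega(H)}$ episodes. Our algorithms are PAC on all MDPs, interior or not.

## 3 Sunflower Number

A *segment* is a sequence $w=(s_h,a_h,\dots,s_t,a_t)$ with $h\le t$. We write $\pi\rightsquigarrow w$ if $\pi(s_i)=a_i$ throughout $w$, and then call $\pi$ *consistent* with $w$. An *extended segment* $ws'$ is a segment followed by a next state. Put
$$p(w)=\prod_{i=h}^{t-1}P(s_{i+1}\mid s_i,a_i),\qquad p(ws')=p(w)\,P(s'\mid s_t,a_t).$$
For a fixed policy, first state and last layer, the values $p(w)$ of the consistent segments sum to 1.

**Definition 2 (Splitting rule).** A splitting rule declares some segments *lost* and some extended segments *cuts*. Along a trajectory of $\pi$, it maintains a *current segment*, which initially starts at $s_1$.

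Let $w$ be the current segment just after action $a_t$. If $w$ is lost, the rule stops and sets $T=t$. Otherwise, a new segment starts at $s_{t+1}$ if $ws_{t+1}$ is a cut, and $w$ is continued if it is not. If the rule never stops, $T=H+1$. Define
$$L^\pi=\mathbb E^\pi\sum_{t<T}r_t,\qquad U^\pi=\mathbb E^\pi\Big[\sum_{t<T}r_t+(H+1-T)\Big].$$

Thus $L^\pi$ replaces the rewards from time $T$ onward by 0, and $U^\pi$ replaces them by 1. The return inside $U^\pi$ is nonincreasing in $T$. Since the event $\{T\le t\}$ is determined before $r_t$ is drawn,
$$L^\pi\le V^\pi\le U^\pi,\qquad\text{and}\qquad L^\pi\ge 2V^\pi-U^\pi\ \text{ if $M$ is interior.}\tag{1}$$

**Definition 3 (Sunflower number).** Let $B\subseteq\mathcal S$ be a set of *checkpoints* containing $s_1$, and let $Q\subseteq\mathcal A^{\mathcal X}$ be a set of *core policies*. Under the rule $(B,Q)$, the extended segment $ws'$ is a cut when $s'\in B$. A segment is lost when no member of $Q$ is consistent with it. The sunflower number is
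$$\mathfrak S_\varepsilon(M,\Pi)=\min\big\{|B|+|Q|\ :\ U^\pi_{B,Q}\le V^\star+\varepsilon\ \text{ for all }\pi\in\Pi\big\}.$$
Its reward-free version $\overline{\mathfrak S}_\varepsilon$ instead requires $\mathbb P^\pi(T\le H)\le\varepsilon/H$ for all $\pi\in\Pi$.

We have $\mathfrak S_\varepsilon\le\overline{\mathfrak S}_\varepsilon\le|\Pi|+1$. The following examples show that both numbers can be much smaller. In all of them, observations identify states.

- **Few reachable states.** Let $B$ be the set of states reachable by $\Pi$, and let $Q$ consist of the constant policies. Then $\overline{\mathfrak S}_0\le|B|+|\mathcal A|$.
- **Bottlenecks.** Suppose that every $j$-th layer has at most $m$ states. Use these states as checkpoints and the $j$-periodic action sequences as the core. Then $\overline{\mathfrak S}_0\le 1+mH+|\mathcal A|^j$ for every class, however large the other layers are.
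- **Sunflower classes.** Suppose that $\Pi$ is a $(K,D)$-sunflower in the sense of Jia et al. Use its core, together with the states that some policy in $\Pi$ visits with probability at least $\varepsilon/(H(D+1))$. A policy can be lost only by visiting one of its at most $D$ petal states outside this set. Hence $\overline{\mathfrak S}_\varepsilon\le K+H^2(D+1)C^{\mathsf{cov}}/\varepsilon$.
- **Bounded spanning capacity.** Suppose that the capacity and $1/\varepsilon$ are polynomial in $H$. The boundary set and policy list of Li et al. (2026, Section 4.3 and Lemma 4.2) give $\overline{\mathfrak S}_\varepsilon\le H^{O(\log H/\log\log H)}$.
- **Value gaps.** Let $\Pi$ consist of all binary action sequences. Suppose that one first action enters a chain paying $1/2$ at every step. The other enters a chain of length $H/2$ followed by a binary tree, with no rewards. Coverability is exponential, but the tree need not be covered, and $\mathfrak S_0=O(H)$.

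## 4 A Small Sunflower Number is Necessary and Sufficient

**Theorem 1 (Characterization).** For every $M$, $\Pi$ and $\varepsilon\in(0,1/2]$,
$$\mathfrak S_{2\varepsilon}\le O\!\left(\frac{H^8\,(n^\star_\varepsilon)^3}{\varepsilon^2}\right)\qquad\text{and}\qquad n^\star_{2\varepsilon}\le n^{\mathsf{fix}}_{2\varepsilon}\le\mathrm{poly}\big(\mathfrak S_\varepsilon,H,\varepsilon^{-1},\log|\Pi|\big).$$

The first inequality is a lower bound for each individual instance. It applies whatever estimator a certificate uses. It also shows that sunflower structure is necessary once it is allowed to be approximate and to depend on $M$, although it is not necessary at the level of the class.

**Proof Sketch for Theorem 1.** A certificate of size $n$ rarely visits a state twice unless its probability is at least about $1/n^2$. We take the states above this threshold as checkpoints.

Between checkpoints, an adversary can split each state into copies that remember whether the episode has followed a policy $\pi$. It can then pay full reward after any segment of $\pi$ that the certificate rarely samples. The certificate notices neither change. Soundness therefore forces $U^\pi\le V^\star+O(\varepsilon)$. The frequently sampled segments have bounded total mass, so a small core covers them.

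The converse uses the replay construction of Section 5.1. The full proof is in Appendix B.

## 5 Computationally Efficient Learning: Planning is Necessary and Sufficient

A *planner* for $\Pi$ receives an accuracy $\eta$ and an explicitly listed MDP, of any horizon, whose states carry arbitrary observations from $\mathcal X$. It returns an $\eta$-optimal member of $\Pi$, which can then be evaluated on any observation. Planning involves no exploration and no unknown quantity. It is the analogue of empirical risk minimization.

**Theorem 2 (Learning reduces to planning).** Algorithm 1 is proper and $(3\varepsilon,\delta)$-PAC. It accesses $\Pi$ only through a planner and the value of $\log|\Pi|$. Let $k_0=\mathfrak S_\varepsilon$ if $M$ is interior, and let $k_0=\overline{\mathfrak S}_\varepsilon$ otherwise. With probability at least $1-\delta$, the algorithm uses at most
$$\mathrm{poly}\big(k_0,H,\varepsilon^{-1},\log(|\Pi|/\delta)\big)$$
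episodes and planner calls. Its running time and the sizes of its planning problems are polynomial in the same quantities and $|\mathcal A|$. It needs planning accuracy $\varepsilon/(11H)$.

The algorithm is not given a core, petals, a capacity or any other structural parameter. It handles all the examples of Section 3 simultaneously. In particular, it learns sunflower classes of bounded spanning capacity in polynomial time given a planner.

**Corollary 1.** Suppose that the policies of $\Pi$ have descriptions of polynomial length and can be evaluated in polynomial time. The following are equivalent.

1. $\Pi$ has a randomized planner whose running time is polynomial in its input size and $1/\eta$.
2. $\Pi$ has a proper $(6\varepsilon,\delta)$-PAC learner, for all horizons, whose running time on every interior MDP is, with probability at least $1-\delta$, polynomial in $n^\star_\varepsilon$, $H$, $|\mathcal A|$, $\varepsilon^{-1}$, $\log(1/\delta)$ and the description lengths.

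The planner cannot be replaced by a *weighted classification oracle*, which maximizes $\sum_x c(x,\pi(x))$ over $\Pi$ for given weights $c$.

**Proposition 1.** There are interior instances with deterministic transitions, $|\Pi|\le2^H$ and $\overline{\mathfrak S}_0\le2H+2$ that have the following property. Any $(1/8,1/10)$-PAC learner that accesses $\Pi$ only through a weighted classification oracle needs $2^{\Omega(H)}$ episodes and oracle calls in total. This holds even for improper learners.

### 5.1 Algorithm and Proof Ideas

**Key Tool: The Replay MDP.** Given a list $Q$ of policies, take the states that they visit often as checkpoints. From each checkpoint, record continuations under the members of $Q$.

To simulate a new policy $\pi$ from a checkpoint, we show it these records one at a time. We reject records until one supplies either a complete segment of $\pi$ or the point at which $\pi$ is lost. With a suitable acceptance rule, the accepted record has exactly the correct distribution, for every $\pi$.

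This simulation is itself a small MDP, so it can be given to the planner. The subroutine $\mathsf{Replay}(Q,\theta,\eta,\delta)$ of Appendix B.2 builds two such MDPs. The values of $\pi$ in them are estimates $\widehat L^\pi$ and $\widehat U^\pi$ of $L^\pi_{B,Q}$ and $U^\pi_{B,Q}$.

> **Algorithm 1.** Put $\eta=\varepsilon/11$ and $\beta=\eta/H$. For $k=1,2,4,\dots$, start with a list $Q$ containing one member of $\Pi$, and repeat the following $k+\lceil2Hk^2/\beta\rceil+1$ times.
>
> 1. Run $\mathsf{Replay}(Q,\ \beta/(2k),\ \eta,\ \delta/(2i^2))$, where this is the $i$-th call overall.
> 2. Use the planner to find $\pi^+$ and $\pi^-$ that maximize $\widehat U^\pi$ and $\widehat L^\pi$, respectively, to within $\eta$.
> 3. If $\widehat U^{\pi^+}-\widehat L^{\pi^-}\le2\varepsilon+8\eta$, return $\pi^-$. Otherwise, append $\pi^+$ to $Q$.

If the test fails, then $\pi^+$ is often lost earlier than it would be under an optimal pair $(B^\star,Q^\star)$. Running $\pi^+$ then either reveals a state of $B^\star$ or covers new segments of $Q^\star$. Each can happen only polynomially many times. The proofs are in Appendix C.

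## 6 The Price of Not Knowing the MDP

Theorems 1 and 2 bound the cost of learning by a polynomial in the cost of verifying. When computation is unrestricted, we can determine the exponent.

**Theorem 3 (Upper bound).** There is a proper $(3\varepsilon,\delta)$-PAC algorithm that, on every interior MDP, with probability at least $1-\delta$, uses at most
$$\widetilde O\big((n^\star_\varepsilon)^2\big)\cdot\mathrm{poly}\big(H,\varepsilon^{-1},\log(|\Pi|/\delta)\big)\quad\text{episodes.}$$

**Theorem 4 (Lower bound).** Fix an integer $k\ge2$. For all large $S$, there are a class with $\log_2|\Pi|=H=O(\log S)$ and a family of interior MDPs with $C^{\mathsf{all}}=1$ such that the following hold.

1. Every MDP in the family has $n^{\mathsf{fix}}_\varepsilon=O_k(H^3\sqrt S/\varepsilon)$ for all $\varepsilon$.
2. Every $(2^{-k-1},1/10)$-PAC algorithm, proper or not, uses more than $S^{k/(k+1)}/100$ episodes with probability at least $1/2$ on some MDP in the family.

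Since $k$ is arbitrary, no exponent below 2 is possible in Theorem 3.

The upper bound uses a splitting rule that depends on the policy. A sampled trajectory carries its own importance weight until that weight is small relative to the frequency of the current state. At that point, it is pooled with the other trajectories there. For the lower bound, a certificate can use birthday collisions to check that actions leave no trace in the state. A learner must also rule out a set of contexts that never repeat, which is a support-size problem. The proofs are in Appendix D.

## 7 Conclusion and Discussion

The sunflower number determines, up to a polynomial, the cost of verifying near-optimality in any instance of agnostic online RL. Given a planner, learning has polynomially comparable cost in both episodes and time. Several questions remain.

- *Simulators.* We do not characterize instances under a generative model. We also make no claim against adaptive certificates when $C^{\mathsf{all}}$ is exponential. Such a certificate may be able to steer back to any state it has seen, which amounts to having a simulator.
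- *Sharper bounds.* The powers of $H$ and $1/\varepsilon$ are large, and we have not optimized them.
- *One algorithm for both guarantees.* The algorithm of Theorem 3 enumerates $\Pi$. We do not know whether exponent 2 is attainable with polynomially many planner calls.

## Appendix A: Detailed Comparison to Related Works

**Agnostic online RL.** Covering the pieces of a trajectory by core policies, and joining them through a policy-specific Markov reward process, is due to Jia et al. (2023).

The closest algorithm to ours is Segment Cover (Li et al., 2026). It learns boundary states and a list of policies greedily, and assigns each segment to the earliest policy that covers it. We borrow this ownership device, and Algorithm 1 has a similar greedy loop. Segment Cover uses the spanning capacity as an input, evaluates all of $\Pi$, and is analyzed in the worst case over MDPs. The necessity theorem for each instance, the comparison with the best cover, the reduction to planning and the optimal exponent are new here.

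**Instance-dependent bounds.** Finer bounds are known for contextual bandits (Li et al., 2022) and linear MDPs (Wagenmaker and Jamieson, 2022). Wagenmaker and Foster (2023) study the cost of learning an optimal allocation given a realizable model class. We assume no model class. Algorithms that are correct only under a promise on the dynamics, such as low rank (Sekhari et al., 2021), are not certificates and may use fewer than $n^\star$ episodes.

**Other borrowed ideas.**

- Comparing with an algorithm that knows its input up to relabeling follows Grossman et al. (2020).
- Hiding memory in rarely repeated states is the mechanism of the contextual locks of Sekhari et al. (2021) and Jia et al. (2023). Lemma 1 applies it to an arbitrary MDP.
- The replay MDP combines trajectory trees (Kearns et al., 1999), evaluation by rejection sampling (Li et al., 2011; Mandel et al., 2016), and the optimism of R-max (Brafman and Tennenholtz, 2002).
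- The estimator of Theorem 3 interpolates between ordinary and marginalized importance sampling (Xie et al., 2019).
- The moment matching in Theorem 4 follows Raskhodnikova et al. (2009).

## Appendix B: Proofs for Section 4

### B.1 Planting an Undetectable Reward

Fix an $\varepsilon$-certificate that attains the minimum defining $n^\star=n^\star_\varepsilon$. Its size $n$ is at most $n^\star$. Run it on $M$ with independent uniform tags in $[0,1]$. Then run one extra episode with its output, or with an arbitrary policy if it abstains. Define:

- $F(w)$, the expected number of these $n+1$ episodes that contain $w$;
- $J(ws')$, the expected number of ordered pairs of distinct $i,j\le n$ such that episode $i$ contains $ws'$ and episode $j$ visits $s'$.

If the minimum is attained by $n^{\mathsf{fix}}_\varepsilon$, let $\lambda(s)$ be the expected number of the first $n$ episodes that visit $s$. Otherwise, let $\lambda(s)=n\,d^{\max}(s)$.

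In both cases, the expected number of ordered pairs of distinct episodes that visit $s$ is at most $\lambda(s)^2$. In the first case this follows from independence. In the second, each episode visits $s$ with conditional probability at most $d^{\max}(s)$.

An episode contains at most $H^2$ segments, and at most $H$ extended segments that end at a given state. Hence
$$\sum_wF(w)\le2n^\star H^2,\qquad\sum_s\lambda(s)\le n^\star H,\qquad\sum_wJ(ws')\le H\lambda(s')^2.\tag{2}$$

**Lemma 1 (Planting).** Fix $\pi\in\Pi$ and a splitting rule. Mark any set of segments and extended segments as *exposed*. Let $e$ be the probability that, along a trajectory of $\pi$, some current segment or its extension by the next state is exposed, up to the time when the rule stops. Suppose that:

(a) $\sum F(w)\le\varepsilon/(100H)$, where the sum is over unexposed lost $w$ with $\pi\rightsquigarrow w$;

(b) $\sum J(ws')\le1/100$, where the sum is over $ws'$ such that $\pi\rightsquigarrow w$, neither $w$ nor $ws'$ is exposed, and $ws'$ is not a cut.

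Then $U^\pi\le V^\star+1.1\varepsilon+He$.

**Proof.** *Construction.* Define an MDP $M'$ with states $(s,y)$, where the *memory* $y$ is a segment, the empty sequence $\varnothing$, or a symbol $\top$. The state $(s,y)$ has the same observation as $s$, and the start state is $(s_1,\varnothing)$.

Under action $a$ at $(s,y)$, draw $s'\sim P(\cdot\mid s,a)$. If $y\ne\top$, let $w=(y,s,a)$. The reward and the next memory are as follows.

- Suppose that $y=\top$, or that $a=\pi(s)$ and $w$ is lost and unexposed. Then the reward is 1 and the next memory is $\top$.
- Otherwise, the reward is drawn from $R(s,a)$. The next memory is $w$ if $a=\pi(s)$, neither $w$ nor $ws'$ is exposed, and $ws'$ is not a cut. In all remaining cases it is $\varnothing$.

When $\pi$ is run in $M'$, the memory tracks the current segment until something exposed is met. If nothing exposed is met, every reward from time $T$ onward equals 1. Therefore
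$$V^\pi(M')\ge U^\pi-He.$$

*Coupling.* Give $M'$ independent uniform tags. Couple the runs of the certificate on $M$ and $M'$, drawing each tag at the first visit to its state. The memory is a function of the trajectory, so it is also defined in the run on $M$.

The two views agree until an episode triggers $\top$, or two episodes visit one state of $M$ with different memories. The first event has probability at most $1/100$ by (a). If the second event happens first, one of the two memories is a segment $w$, and $ws'$ is counted in (b). So the outputs agree with probability at least $0.98$.

*Conclusion.* For a policy $\widehat\pi$, let $g(\widehat\pi)$ be the probability that its trajectory in $M$ contains a segment counted in (a). Then
$$V^{\widehat\pi}(M')\le V^{\widehat\pi}(M)+Hg(\widehat\pi).$$
The extra episode is included in $F$. By Markov's inequality, the output on $M$ has $g>\varepsilon/(10H)$ with probability at most $0.1$.

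Abstention on $M$ and an incorrect output on $M'$ each have probability at most $0.1$. The four failure probabilities sum to less than 1. Hence some $\widehat\pi\in\Pi$ is $\varepsilon$-optimal in $M'$ and has $g(\widehat\pi)\le\varepsilon/(10H)$. For this policy,
$$U^\pi-He\le V^\pi(M')\le V^{\widehat\pi}(M')+\varepsilon\le V^\star+1.1\varepsilon.\qquad\blacksquare$$

### B.2 The Replay MDP

**Lemma 2 (Replay).** Let $Q=(q_1,\dots,q_{|Q|})$ be a nonempty list of policies in $\mathcal A^{\mathcal X}$, and let $\theta,\eta,\delta\in(0,1)$. The procedure $\mathsf{Replay}(Q,\theta,\eta,\delta)$ uses a fixed design with
$$\mathrm{poly}\big(|Q|,H,\theta^{-1},\eta^{-1},\log(|\Pi|/\delta)\big)$$
episodes. On any MDP, with probability at least $1-\delta$, it produces a set $B$ and estimates $\widehat L^\pi,\widehat U^\pi$ such that:

1. $B$ contains every state $s$ with $\max_{q\in Q}d^q(s)\ge\theta$;
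2. $|\widehat L^\pi-L^\pi_{B,Q}|\le\eta$ and $|\widehat U^\pi-U^\pi_{B,Q}|\le\eta$ for all $\pi\in\Pi$.

Moreover, $\widehat L^\pi/H$ and $\widehat U^\pi/H$ are the values of $\pi$ in two explicit MDPs. These are built from the data and $Q$ in time polynomial in the quantities above and $|\mathcal A|$.

**Proof.** *Checkpoints.* Run each $q\in Q$ for $O(\theta^{-2}\log(2|Q|H/\delta))$ episodes. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each layer, with its states in any order. With probability $1-\delta/3$, all empirical state frequencies are accurate to within $\theta/4$.

Let $B$ consist of the states with frequency at least $3\theta/4$ under some $q$. Then item 1 holds and $|B|\le2|Q|H/\theta$. For each $b\in B$, designate a policy under which $b$ met the threshold. This policy reaches $b$ with probability at least $\theta/2$.

*Records.* Put
$$I=\lceil|Q|\log(2H^2/\eta)\rceil,\qquad m=\lceil2H^2\eta^{-2}\log(12|\Pi|/\delta)\rceil.$$
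For every $q\in Q$, layer $h$ and index $j$, run a batch of episodes that follow $q$ for $h-1$ steps and $q_j$ afterward.

Suppose that an episode of this batch is at $b\in B$ in layer $h$, and that $q$ is designated for $b$. The episode then gives a *record of type $(b,j)$*. This is its trajectory, with rewards, from $b$ until the next checkpoint or the end of the episode.

By a Chernoff bound, batches of size $O(\theta^{-1}(mI+\log(|Q|H/(\theta\delta))))$ give $mI$ records of every type with probability $1-\delta/3$. If they do not, the procedure reports failure. Given the states at the switching times, all records are independent.

*Tables.* Form $m$ tables. In each table, and for each $b\in B$, draw $I$ independent uniform indices $j$ and list an unused record of type $(b,j)$ for each.

The *owner* of a segment is the least $j$ such that $q_j$ is consistent with it. The owner of the empty sequence is 1.

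To run $\pi$ on a table, start at $s_1$ and inspect the records of the current checkpoint in order. For a record of type $(b,j)$, show its observations to $\pi$ one at a time.

- Suppose that $\pi$ reproduces all the recorded actions. Accept if $j$ owns the recorded segment. In that case, collect its rewards and move to its final checkpoint, or finish if it ends the episode.
- Suppose that $\pi$ first disagrees at $s_t$, after a possibly empty prefix $w$. Accept if $j$ owns $w$ and $(w,s_t,\pi(s_t))$ is lost. In that case, collect the rewards of $w$ and stop. For $\widehat U$, also collect $H+1-t$.

In all other cases, reject the record. If all $I$ records are rejected, stop. Define $\widehat L^\pi$ and $\widehat U^\pi$ as the average returns over the tables.

*Exactness.* In the true MDP, a segment of $\pi$ from $b$ has exactly one *outcome*. It is either a complete segment that is not lost, or a prefix $w$ followed by the state $s_t$ at which $\pi$ is first lost. We include rewards and the final state in the outcome.

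A record is accepted with a given outcome exactly when two conditions hold: its index is the relevant owner $j$, and it begins with that outcome. For the second kind of outcome, note that $q_j(s_t)\ne\pi(s_t)$, since otherwise the extension would not be lost.

The owner agrees with $\pi$ on all actions in the outcome. So the law of the accepted outcome of one record is $1/|Q|$ times the law of the true outcome. Each record is therefore accepted with probability $1/|Q|$, and the first accepted record has the correct law.

No checkpoint is visited twice, and different checkpoints have independent records. A run on a table can thus be coupled with the true process, except with probability $He^{-I/|Q|}$. Returns lie in $[0,H]$, so the bias is at most $\eta/2$. Hoeffding's inequality over the tables and a union bound give item 2 with probability $1-\delta/3$.

*The MDPs.* The first transition chooses a table uniformly. Each later state specifies a table, a record and a position in that record, and carries the recorded observation. The rules above determine the next state and the payment from the action. A run has at most $H^2I+1$ steps. Add a step counter and an absorbing state to make the MDP layered, and divide all payments by $H$. $\blacksquare$

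### B.3 Proof of Theorem 1

**Necessity.** Use the notation of Appendix B.1, and let
$$B=\{s:\lambda(s)\ge1/(100n^\star H^2)\},\qquad\gamma=\frac{\varepsilon}{100H^2|B|}.$$
Then $s_1\in B$, and $|B|\le100(n^\star)^2H^3$ by (2). Call a segment *rare* if $F(w)\le\gamma p(w)$.

Consider the rule that cuts at $B$ and loses the rare segments. Expose exactly the segments that start outside $B$, so that $e=0$. For any $\pi\in\Pi$, the sum in condition (a) of Lemma 1 is at most $\gamma|B|H=\varepsilon/(100H)$. By (2), the sum in condition (b) is at most
$$H\sum_{s\notin B}\lambda(s)^2\le1/100.$$
Hence $U^\pi\le V^\star+1.1\varepsilon$ under this rule, for every $\pi\in\Pi$.

We build the core greedily, starting from $Q=\emptyset$. Suppose that, with probability greater than $\varepsilon/(2H)$, the trajectory of some $\pi\in\Pi$ contains a non-rare segment consistent with no member of $Q$. Then add $\pi$ to $Q$.

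A trajectory contains $w$ with probability at most $p(w)$. Each addition therefore covers new non-rare segments of total $p$-mass greater than $\varepsilon/(2H)$. By (2), all non-rare segments together have $p$-mass at most $2n^\star H^2/\gamma$. So the process ends with
$$|Q|\le\frac{4n^\star H^3}{\gamma\varepsilon}=O\big(H^8(n^\star)^3/\varepsilon^2\big).$$

Now fix $\pi\in\Pi$. Except with probability $\varepsilon/(2H)$, every segment of its trajectory that is lost under $(B,Q)$ is rare. On that event, the rule $(B,Q)$ stops no earlier than the first rule. Thus $U^\pi_{B,Q}\le V^\star+1.6\varepsilon$.

**Sufficiency.** Let $(B^\star,Q^\star)$ attain $k=\mathfrak S_\varepsilon$. Let $Q$ consist of $Q^\star$, the policy $\pi^\star$, and, for each $b\in B^\star$, a member of $\Pi$ that maximizes $d^\pi(b)$. Put $\eta=\varepsilon/5$.

The certificate runs $\mathsf{Replay}(Q,\eta/(Hk),\eta,1/10)$. It returns the fixed policy $\pi^\star$ if
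$$\max_{\pi\in\Pi}\widehat U^\pi-\widehat L^{\pi^\star}\le\varepsilon+3\eta,$$
and otherwise abstains. Work on the event of Lemma 2. On any MDP, (1) shows that a returned policy is suboptimal by at most $\varepsilon+5\eta=2\varepsilon$. This proves soundness.

On a retagging of $M$, each $\pi\in\Pi$ visits $B^\star\setminus B$ with probability at most $\eta/H$. When it does not, its current segment under $B$ is a suffix of its current segment under $B^\star$. Since $Q\supseteq Q^\star$, the rule $(B,Q)$ then stops no earlier than $(B^\star,Q^\star)$. Hence $U^\pi_{B,Q}\le V^\star+\varepsilon+\eta$.

Also $L^{\pi^\star}_{B,Q}=V^\star$, because $\pi^\star\in Q$. So the test passes, which proves completeness. $\blacksquare$

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 2

With probability at least $1-\delta$, the conclusions of Lemma 2 hold in every call. We work on this event. Unsubscripted $U$ and $L$ refer to the current pair $(B,Q)$.

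**Correctness.** By (1),
$$V^\star\le\widehat U^{\pi^+}+2\eta,\qquad V^{\pi^-}\ge\widehat L^{\pi^-}-\eta.$$
A returned policy is therefore suboptimal by at most $2\varepsilon+11\eta=3\varepsilon$.

**When the test passes.** Let $(B^\star,Q^\star)$ attain $k_0$. Let $T$ and $T^\star$ be the stopping times of $(B,Q)$ and $(B^\star,Q^\star)$ along one trajectory of $\pi^+$. We claim that the test passes whenever $\mathbb P(T<T^\star)<\beta$.

Suppose first that $M$ is interior. Then
$$U^{\pi^+}\le U^{\pi^+}_{B^\star,Q^\star}+H\beta\le V^\star+\varepsilon+\eta.$$
It follows that $\widehat U^{\pi^+}\le V^\star+\varepsilon+2\eta$, and hence that $U^{\pi^\star}\le V^\star+\varepsilon+4\eta$. By (1), $L^{\pi^\star}\ge V^\star-\varepsilon-4\eta$, so $\widehat L^{\pi^-}\ge V^\star-\varepsilon-6\eta$. The tested difference is at most $2\varepsilon+8\eta$.

If $M$ is not interior, then $k_0=\overline{\mathfrak S}_\varepsilon$, and $\mathbb P(T\le H)\le\beta+\varepsilon/H$. Hence $U^{\pi^+}-L^{\pi^+}\le\varepsilon+\eta$, and the tested difference is at most $\varepsilon+4\eta$. This proves the claim.

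**Counting failed tests.** Consider a phase with $k\ge k_0$. In a failed iteration, $\mathbb P(T<T^\star)\ge\beta$. There are two cases.

*Case 1: some $b\in B^\star\setminus B$ has $d^{\pi^+}(b)\ge\beta/(2k)$.* Once $\pi^+$ is appended, $b$ belongs to $B$ in every later iteration of the phase. This case occurs at most $k$ times.

*Case 2: there is no such $b$.* With probability at least $\beta/2$, the trajectory has $T<T^\star$ and avoids $B^\star\setminus B$. On this event, let $w^\star$ be the current segment under $B^\star$ at time $T$.

Since $T<T^\star$, some member of $Q^\star$ is consistent with $w^\star$. The segment lost under $(B,Q)$ is a suffix of $w^\star$, so no member of $Q$ is consistent with $w^\star$. The policy $\pi^+$ is consistent with it.

Let $\Phi$ be the total $p$-mass of the segments that start in $B^\star$ and are consistent with some member of $Q^\star$ but with no member of $Q$. Initially,
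$$\Phi\le H|B^\star||Q^\star|\le Hk^2.$$
The quantity $\Phi$ never increases, and in Case 2 it falls by at least $\beta/2$. This case therefore occurs at most $2Hk^2/\beta$ times.

The algorithm thus stops no later than the first phase with $k\ge k_0$. The resource bounds follow from Lemma 2. Payments in the replay MDPs are divided by $H$, so planning accuracy $\eta/H$ suffices. $\blacksquare$

### C.2 Proof of Corollary 1

Suppose that a planner exists. Its success probability can be amplified by repetition, since values in an explicit MDP can be computed. Run Algorithm 1 with parameter $2\varepsilon$. Theorem 2 bounds its cost by a polynomial in $\mathfrak S_{2\varepsilon}$, and Theorem 1 bounds this by a polynomial in $n^\star_\varepsilon$.

Conversely, take an explicit MDP and halve its rewards. It has $\mathfrak S_0\le|\mathcal S|+|\mathcal A|$. By Theorem 1, $n^\star_\varepsilon$ is polynomial in its size, $1/\varepsilon$ and $\log|\Pi|$. Simulating the learner on it with $\varepsilon=\eta/12$, under a polynomial time limit, gives a planner. $\blacksquare$

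### C.3 Proof of Proposition 1

Let $H=2m$, and let the observation be the layer number. A policy is then a pair $(y,u)\in\{0,1\}^m\times\{0,1\}^m$. Draw $y^\star$ uniformly among strings of odd parity, and draw $u^\star$ uniformly. Let $\Pi$ consist of $(y^\star,u^\star)$ and all pairs $(y,u)$ in which $y$ has even parity.

For the first $m$ steps, the MDP stores the parity of the actions. Even parity then leads to a chain with no rewards. Odd parity leads to a binary tree, whose only reward is $1/2$ at the end of the path $u^\star$. The class reaches at most two states per layer, so $\overline{\mathfrak S}_0\le2H+2$.

A classification objective is a sum over coordinates. If some unconstrained maximizer has even $y$, the oracle returns one such maximizer. Otherwise, all unconstrained maximizers share a single odd string $y$. Flipping its cheapest coordinate gives a member of $\Pi$ that is at least as good as every policy whose first half differs from $y$. So, unless $y=y^\star$, the oracle can answer without using $(y^\star,u^\star)$.

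Compare the learner's run with the run that receives these answers and no rewards. If there are $N$ calls and episodes in total, the two runs agree except with probability $O(N2^{-m})$. The output of the comparison run is $1/8$-optimal for at most one value of $u^\star$. Hence $N=\Omega(2^m)$. $\blacksquare$

## Appendix D: Proofs for Section 6

### D.1 Proof of Theorem 3

**The estimation subroutine.** The inputs are a nonempty set $\mathcal P\subseteq\Pi$, a budget $N$ and a failure probability $\delta'$. Let $\mu$ be uniform on $\mathcal P$. A bar denotes an average over $\pi\sim\mu$, as in $\bar d(s)=\mathbb E_\mu d^\pi(s)$. For a large absolute constant $c_0$, put
$$\ell=\Big\lceil c_0\log\frac{NH|\Pi|}{\delta'}\Big\rceil,\qquad\Delta=\frac{\varepsilon}{200H^2},\qquad\eta=\frac{\Delta}{4H^2},\qquad\alpha=\frac{\eta^2}{H\ell}.$$

First run $N$ pilot episodes, each with a fresh $\pi\sim\mu$. Let $m(s)$ be the number of visits to $s$ if this number is at least $\ell$, and 0 otherwise. Always set $m(s_1)=N$.

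For each $\pi\in\mathcal P$, the subroutine maintains an estimate $u^\pi(s)$ of the probability that a segment starts at $s$. Initially, $u^\pi$ is the indicator of $s_1$. It also maintains sums $\widehat L^\pi$ and $\widehat G^\pi$, initially 0. For $h=1,\dots,H$, it does the following.

1. **Collect.** Run $8N$ episodes, each following a fresh $\pi\sim\mu$ up to layer $h$. At a state $s\in\mathcal S_h$ with $\bar u(s)>0$, switch to a fresh policy $\pi'$, drawn with probability $\mu(\pi')u^{\pi'}(s)/\bar u(s)$. Keep the first $m(s)$ continuations from each such $s$. Report failure if there are too few.

2. **Define the rules.** For a segment $w$ starting at such a state $s$, put
$$\rho(w)=\sum_{\pi'\rightsquigarrow w}\frac{\mu(\pi')u^{\pi'}(s)}{\bar u(s)}.$$
If $\pi\rightsquigarrow w$ and $u^\pi(s)>0$, define the positive weight
$$W^\pi(w)=\frac{u^\pi(s)}{m(s)\rho(w)}.$$
Under the rule for $\pi$, the segment $w$ is lost if $W^\pi(w)>\alpha$, and $ws'$ is a cut if $W^\pi(w)\le\alpha\,m(s')/N$. Every segment that starts at a state with $u^\pi(s)=0$ is lost.

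3. **Update.** For each $\pi$, follow each kept continuation until it disagrees with $\pi$, is lost, or is cut. At each step $t$ whose segment $w$ is consistent with $\pi$ and not lost, add $W^\pi(w)r_t$ to $\widehat L^\pi$ and $W^\pi(w)$ to $\widehat G^\pi$. At a cut $ws'$, add $W^\pi(w)$ to $u^\pi(s')$.

Finally, put $\widehat U^\pi=\widehat L^\pi+H-\widehat G^\pi$. Cuts occur only where $m(s')>0$, so the weights are well defined.

Given the data, each $\pi$ has a fixed splitting rule. Let $L^\pi$ and $U^\pi$ be its values in $M$. Let $v^\pi(s)$ be the true probability that a segment starts at $s$ under this rule.

**Lemma 3 (Accuracy).** With probability at least $1-\delta'$, the subroutine does not fail, and the following hold.

1. If $m(s)>0$, then $\bar d(s)/2\le m(s)/N\le2\bar d(s)$. If $m(s)=0$, then $\bar d(s)\le2\ell/N$.
2. $\|u^\pi-v^\pi\|_1\le\Delta$ and $\|u^\pi\|_1\le2H$ for all $\pi\in\mathcal P$.
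3. $\widehat L^\pi$ and $\widehat U^\pi$ are within $\varepsilon/50$ of $L^\pi$ and $U^\pi$ for all $\pi\in\mathcal P$.

**Proof.** At most $6NH$ states have $N\bar d(s)\ge\ell/6$. By Chernoff bounds, with high probability all of their pilot counts are within a factor 2 of their means.

Any other state reaches count $\ell$ with probability at most
$$\big(\mathrm eN\bar d(s)/\ell\big)^\ell\le\mathrm eN\bar d(s)\,2^{1-\ell}.$$
These bounds sum to at most $\mathrm eNH2^{1-\ell}$. This proves item 1.

A state $s\ne s_1$ with $m(s)>0$ then has expected count at least $4m(s)\ge4\ell$ in the collection step. So there are enough continuations with high probability.

Fix $\pi$ and drop it from the notation. Let $\Gamma(s,s')$ be the probability that a segment of $\pi$ started at $s$ ends in a cut at $s'$. The matrix $\Gamma$ is substochastic, and $\Gamma^H=0$. We have $v=\mathbf 1_{s_1}+v\Gamma$ and $\|v\|_1\le H$.

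Condition on all data before stage $h$, and on the layer-$h$ states of that stage's episodes. This fixes $u$ on $\mathcal S_h$ and the corresponding rows of $\Gamma$. The kept continuations are independent, and a continuation from $s$ begins with $ws'$ with probability $\rho(w)p(ws')$. The increment of $u(s')$ in this stage therefore has mean
$$\sum_{s\in\mathcal S_h}u(s)\Gamma(s,s').$$

Each continuation contributes at most $\alpha m(s')/N$ to this increment. By Lemma 5, the increment differs from its mean by at most $\eta$ times the mean, plus $\eta\,m(s')/(NH)$. We take a union bound over the policies, the stages, and the at most $NH$ states with $m(s')>0$.

Since $\sum_{s'}m(s')\le NH$, summing over states and stages gives
$$u=\mathbf 1_{s_1}+u\Gamma+\xi,\qquad\|\xi\|_1\le\eta\|u\|_1+\eta H.$$
Hence $u-v=\xi\sum_{i<H}\Gamma^i$, and
$$\|u-v\|_1\le H\eta\big(\|u-v\|_1+2H\big).$$
This yields $\|u-v\|_1\le4H^2\eta=\Delta$, which proves item 2.

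Let $c(s)\le H$ be the expected reward collected in a segment of $\pi$ started at $s$. Then $L=\sum_sv(s)c(s)$. The increment of $\widehat L$ in stage $h$ has conditional mean $\sum_{s\in\mathcal S_h}u(s)c(s)$, and each continuation contributes at most $H\alpha$. By Lemma 5,
$$|\widehat L-L|\le H\Delta+2H^2\eta+H\eta\le2H\Delta.$$
The same argument with unit rewards gives $|\widehat G-\mathbb E[T-1]|\le2H\Delta$. Since $4H\Delta\le\varepsilon/50$, item 3 follows.

For large $c_0$, all the failure probabilities above sum to at most $\delta'$. $\blacksquare$

**Lemma 4 (Half of the policies are resolved).** Let $\Lambda=200n^\star H^3/\varepsilon$, and suppose that $N\ge600\Lambda^2H^2/\alpha$. On the event of Lemma 3, at least half of the policies in $\mathcal P$ satisfy $U^\pi\le V^\star+1.2\varepsilon$.

**Proof.** Fix the data, and take $F$, $J$ and $\lambda$ from Appendix B.1. For a segment $w$ starting at a state $s$ with $\bar u(s)>0$, put
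$$f(w)=\frac{m(s)}N\rho(w)p(w),\qquad f(ws')=\frac{m(s)}N\rho(w)p(ws').$$
We apply Lemma 1 to each $\pi\in\mathcal P$ and its rule, exposing:

- (E1) segments that start at a state with $u^\pi(s)=0$;
- (E2) segments with $F(w)>\Lambda f(w)$;
- (E3) extended segments with $J(ws')>\Lambda\lambda(s')f(ws')$;
- (E4) extended segments with $\lambda(s')>\Lambda\bar d(s')$.

Conditions (E2)–(E4) do not depend on $\pi$.

*Exposure is unlikely on average.* Let $\phi^\pi(s)\le1$ be the probability that a segment of $\pi$ started at $s$ meets (E1), (E2) or (E3). The trajectory meets one of these with probability at most
$$\sum_sv^\pi(s)\phi^\pi(s)\le\Delta+\sum_su^\pi(s)\phi^\pi(s).$$
Condition (E1) contributes nothing to the last sum.

For $s$ with $\bar u(s)>0$, let $\psi(s)$ be the sum of $\rho(w)p(w)$ over segments from $s$ that satisfy (E2), plus the sum of $\rho(w)p(ws')$ over extended segments from $s$ that satisfy (E3). Put $\psi(s)=0$ at all other states. Then $\psi\le2H$.

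By the definition of $\rho$, the average of $\sum_su^\pi(s)\phi^\pi(s)$ over $\pi\sim\mu$ is at most $\sum_s\bar u(s)\psi(s)$. Wherever $\psi(s)>0$, we have $\bar v(s)\le\bar d(s)\le2m(s)/N$. Using (2),
$$\sum_s\bar u(s)\psi(s)\le2H\Delta+\frac2\Lambda\Big(\sum_wF(w)+\sum_{ws':\,\lambda(s')>0}\frac{J(ws')}{\lambda(s')}\Big)\le2H\Delta+\frac{6n^\star H^2}\Lambda.$$

The average probability of meeting (E4) is at most $\sum_s\lambda(s)/\Lambda\le n^\star H/\Lambda$. Altogether, the exposure probabilities $e^\pi$ satisfy
$$\mathbb E_\mu e^\pi\le3H\Delta+\frac{7n^\star H^2}{\Lambda}=\frac{\varepsilon}{20H}.$$
So at least half of the policies have $e^\pi\le\varepsilon/(10H)$.

*Condition (a).* For an unexposed $w$ consistent with $\pi$, we have
$$f(w)=\frac{u^\pi(s)p(w)}{NW^\pi(w)}.$$
If $w$ is lost, then $W^\pi(w)>\alpha$. The sum in (a) is therefore at most
$$\frac{\Lambda H\|u^\pi\|_1}{N\alpha}\le\frac{2\Lambda H^2}{N\alpha}\le\frac\varepsilon{100H}.$$

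*Condition (b).* Let $ws'$ be counted in (b), so that $W^\pi(w)>\alpha m(s')/N$. If $m(s')>0$, then
$$J(ws')\le\Lambda^2\,\bar d(s')\,\frac{u^\pi(s)p(ws')}{NW^\pi(w)}\le\frac{2\Lambda^2}{N\alpha}\,u^\pi(s)p(ws').$$
These terms sum to at most $4\Lambda^2H^2/(N\alpha)$.

If $m(s')=0$, then $\lambda(s')\le2\Lambda\ell/N$. By (2), these terms sum to at most
$$\frac{2n^\star H^2\Lambda\ell}N\le\frac{2\Lambda^2H^2}{N\alpha}.$$
The total is at most $1/100$. Lemma 1 now gives the claim. $\blacksquare$

**The algorithm.** For $N=1,2,4,\dots$, do the following.

1. Set $\mathcal P=\Pi$.
2. While $\mathcal P$ is nonempty, run the subroutine. Save the estimates of the $\lceil|\mathcal P|/2\rceil$ policies with the smallest $\widehat U^\pi$, and remove these policies from $\mathcal P$.
3. If the saved estimates satisfy $\max_\pi\widehat U^\pi-\max_\pi\widehat L^\pi\le2.5\varepsilon$, return a maximizer of $\widehat L^\pi$.

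The $i$-th call uses $\delta'=\delta/(4i^2)$. To ensure termination on every MDP, once $N$ exceeds $|\Pi|\lceil H^2\varepsilon^{-2}\log(4|\Pi|/\delta)\rceil$, the algorithm instead divides $N$ episodes evenly among the policies and returns the empirically best one.

With probability $1-\delta$, Lemma 3 holds in every call, and this last step is accurate if it is reached. By (1), the returned policy is then $3\varepsilon$-optimal.

Now let $M$ be interior, and let $N$ satisfy the hypothesis of Lemma 4. Every saved estimate then has $\widehat U^\pi\le V^\star+1.22\varepsilon$. In the call that removes $\pi^\star$, we have $U^{\pi^\star}\le V^\star+1.24\varepsilon$. By (1), $\widehat L^{\pi^\star}\ge V^\star-1.26\varepsilon$. So the test passes.

The hypothesis holds once $N$ is of order $(n^\star)^2H^{17}\ell/\varepsilon^4$, and $\ell$ is logarithmic in $N$. Each value of $N$ costs $O(NH\log|\Pi|)$ episodes. Summing over the doubling sequence proves the theorem. $\blacksquare$

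### D.2 Proof of Theorem 4

**Two distributions with the same collisions.** Put $a_j=2^{1-k}\binom kj$ and $Z=2^{k-1}k!$. Define two distributions.

- The *odd distribution* has, for each odd $j\le k$, total mass $a_j$ divided into atoms of mass $j/Z$.
- The *even distribution* does the same for each even $j$ with $2\le j\le k$. Its remaining mass $a_0$ is *dust*, whose samples never coincide.

The numbers of atoms are integers. We use the identity
$$\sum_{j=0}^k(-1)^j\binom kj\,j^{\,i}=0\qquad(1\le i<k).$$
It shows that, for each $2\le t\le k$, the probability that $t$ samples all coincide is the same under the two distributions. By Möbius inversion over set partitions, the pattern of equalities among at most $k$ samples has the same law under both.

**The MDPs.** Let $H=\lceil\log_2S\rceil+11$, and let $\Pi$ consist of all binary action sequences. From $s_1$, either action draws a *context*: first a uniform block in $[S]$, and then an element within that block.

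In a *null* MDP, the element is drawn from the odd distribution. Each context has one state in each later layer, actions have no effect, and all rewards are zero. These MDPs form the family in the theorem. They have $C^{\mathsf{all}}=1$ and $S'\le ZS$ contexts.

In an *alternative* MDP, the element is drawn from the even distribution. Contexts other than dust behave as in a null MDP. From a dust context, the state records all subsequent actions. The final reward there is 1 exactly when $(a_2,\dots,a_H)$ equals a hidden uniform string $y$. Thus $V^\star=a_0$. We implement dust by enough small atoms that, except with probability $0.01$, none repeats in $S$ episodes.

In both kinds of MDP, all tags are 0. The observation consists of the layer and a label. The labels in each layer are drawn without replacement from one sufficiently large finite set.

**Learning is hard.** Let $N=\lfloor S^{k/(k+1)}/100\rfloor$. Couple $N$ episodes in a random null MDP and a random alternative, using the same blocks.

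Some block occurs more than $k$ times with probability at most $N^{k+1}/S^k\le0.01$. Otherwise, and unless a dust atom repeats, the patterns of repeated contexts can be made identical. Draw the labels at first visits. The two views then agree until the learner plays $y$.

The null run is independent of $y$. Given the labels of the alternative, the values of any output policy sum over $y$ to $a_0$. The policy is therefore $(a_0/4)$-optimal for at most one $y$. The probability that the null run plays $y$, or returns a policy that is $(a_0/4)$-optimal for $y$, is at most $(N+1)2^{1-H}\le0.01$.

Suppose that the algorithm stops within $N$ episodes with probability at least $1/2$ on a random null MDP. It then fails at accuracy $a_0/4=2^{-k-1}$ with probability at least $0.47$ on a random alternative. This contradicts the PAC property and proves item 2.

**Verifying is easy.** Fix a null MDP. Call its $S'$ observation sequences, and the observations in them, *valid*. The certificate plays uniformly random actions. It abstains if:

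(i) some episode has a nonzero reward or an invalid observation sequence; or

(ii) one observation appears in the same layer with two different tags.

Otherwise, it returns an arbitrary member of $\Pi$. It never abstains on a retagging of the null MDP.

To prove soundness, fix any MDP of horizon $H$. For each layer and each valid observation that occurs there, choose a most likely state with that observation under uniform play, and call it *principal*. Call an episode *clean* if it does not trigger (i) and visits only principal states. Let $\zeta$ be the probability that a uniform episode is not clean.

For a context $c$ and a layer $h\ge2$, consider the principal state of $c$ in layer $h$. Let $\delta_{c,h}$ be the largest probability, over the two actions, that one step from this state makes a clean episode unclean. Put $\delta_{c,h}=0$ if the state does not exist.

From the principal state of $c$ in layer 2, uniform play becomes unclean with probability at least $\max_h\delta_{c,h}/2$. Any policy does so with probability at most $\sum_h\delta_{c,h}$. Conditioning on the first action costs another factor of 2. Hence every policy has an unclean episode with probability at most $4H\zeta$, and has value at most $4H^2\zeta$. If $\zeta\le\varepsilon/(4H^2)$, every output is correct.

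Suppose that $\zeta>\varepsilon/(4H^2)$. If (i) has probability at least $\zeta/2$ per episode, then $O(H^2/\varepsilon)$ episodes detect it with probability $0.95$.

Otherwise, some layer has mass at least $\kappa=\zeta/(2H)$ on non-principal states with valid observations. In this layer, let $b_x$ be the non-principal mass of observation $x$. Once any state with observation $x$ has been seen, the other states with that observation have total mass at least $b_x$.

Call $x$ *large* if $b_x\ge\kappa/(2S')$. The large observations have total non-principal mass at least $\kappa/2$. Let $Y$ be the sum of $b_x$ over the large observations seen so far. While $Y<\kappa/4$, each episode finds a new large observation with probability at least $\kappa/4$.

After $O(\sqrt{S'}/\kappa)$ episodes, we therefore have $Y\ge\kappa/(4\sqrt{S'})$ with probability $0.95$. Each later episode triggers (ii) with probability at least $Y$. Another $O(\sqrt{S'}/\kappa)$ episodes force abstention with probability $0.95$.

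The total is $O(H^3\sqrt{ZS}/\varepsilon)$ episodes, which proves item 1. $\blacksquare$

**Why tags are needed in Definition 1.** Suppose that soundness were required only for MDPs with one state per observation. Test (i) alone would then certify a null MDP in $O(H^2/\varepsilon)$ episodes. The lower bound above uses only such MDPs, and it is $2^{\Omega(H)}$. No learner could compete with that benchmark.

## Appendix E: Technical Tools

**Lemma 5 (Bernstein's inequality).** Let $X$ be a sum of independent random variables in $[0,b]$, and let $\eta\in(0,3/4]$. With probability at least $1-2\mathrm e^{-\ell}$,
$$|X-\mathbb EX|\le\sqrt{2b\ell\,\mathbb EX}+\tfrac23b\ell\le\eta\,\mathbb EX+\frac{b\ell}{\eta}.$$

The first inequality is Bernstein's, with the variance bounded by $b\,\mathbb EX$. The second follows from the inequality of arithmetic and geometric means.
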